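# On the Number of Errors of Q-Learning for Stochastic Shortest Path Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yu and Bertsekas showed that Q-learning iterates are bounded, and hence convergent, with probability one in the standard class of finite stochastic shortest path problems with costs of finite variance. We ask when the expected number of errors is also finite, an error being an iterate more than $\varepsilon$ away from the optimal Q-factors. For every model in this class that has an improper policy, the critical moment order of the costs is $(3+\sqrt5)/2$, in the following sense. There is a cost noise, with all moments of smaller order finite, that makes the expected number of errors infinite under every totally asynchronous schedule of stepsizes and delays chosen independently of that noise. Conversely, a moment of order exactly $(3+\sqrt5)/2$ suffices with stepsizes $n^{-(\sqrt5-1)/2}$, provided the components are updated regularly and the delays are moderate. For the expected time of the last error, the critical order is 3. When all policies are proper, both critical orders are 2.

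## 1 Introduction

In a stochastic shortest path (SSP) problem, a controller steers a Markov chain toward a terminal state and pays an undiscounted cost for each transition. We consider finitely many states and controls. By a policy we mean a stationary deterministic one. It is *proper* if it terminates with probability 1 (w.p.1) from every state, and *improper* if not. Throughout we work under the model conditions of Bertsekas and Tsitsiklis [BT91].

**Assumption 1.1.** *A proper policy exists, and each improper policy has total cost $+\infty$ from some state.*

For these models, Tsitsiklis [Tsi94] proved that the Q-learning iterates $Q_t$ converge to the optimal Q-factors $Q^*$ provided they are bounded. He verified boundedness when all policies are proper, and when the costs and initial values are nonnegative. Yu and Bertsekas [YB13] proved it in general, for costs of either sign with finite variance. Thus, for almost sure convergence, improper policies require no additional hypothesis.

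We show that this ceases to be true for the next stronger mode of convergence. Let
$$N_\varepsilon=\#\{t:\|Q_t-Q^*\|_\infty>\varepsilon\},\qquad T_\varepsilon=\sup\{t:\|Q_t-Q^*\|_\infty>\varepsilon\}$$
be the number of errors and the time of the last one, with $\sup\emptyset=0$. For sample means, both have finite expectation for all $\varepsilon>0$ exactly when the variance is finite, by the theorems of Hsu and Robbins, Erdős, and Baum and Katz [HR47, Erd49, BK65]. For Q-learning we obtain the following critical moment orders.

| | $\mathrm E N_\varepsilon<\infty$ | $\mathrm E T_\varepsilon<\infty$ |
|---|---|---|
| All policies proper | $2$ | $2$ |
| Some policy improper | $(3+\sqrt5)/2\approx2.618$ | $3$ |

Each entry applies to every model of its row. A cost moment of that order suffices, with suitable stepsizes, when updates and delays are regular (Assumption 2.2). Moreover, a single cost noise with all smaller moments defeats every totally asynchronous schedule that is independent of the noise. The stepsizes of such a schedule need not be monotone and may be tuned to the model. In particular, under the hypotheses of [YB13] the iterates are bounded w.p.1, yet the expected time they spend outside every fixed bounded set can be infinite.

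The threshold has a simple heuristic explanation. Along an improper policy, a Q-factor that is far too low rises at a bounded speed. With stepsizes $n^{-\alpha}$, an early cost $-x$ therefore causes about $x^{1/(1-\alpha)}$ errors, which calls for a moment of order $1/(1-\alpha)$. An $n$th cost of size $n^\alpha$ causes about $n^\alpha$ errors, which calls for a moment of order $1+1/\alpha$. The two orders agree when $\alpha^2+\alpha=1$.

The difficulty that a bounded restoring force creates for stochastic approximation was recognized early [Chu54, HL56]. Polynomial and rescaled linear stepsizes for discounted Q-learning were analyzed in [EM03, Wai19]. Recent work on heavy-tailed noise treats almost sure convergence [NNNM26], concentration [AMZ26], and Q-learning with finitely many reward moments [BLW26]. To our knowledge, neither the lower nor the upper bounds in the second row of the table were known.

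Section 2 gives the notation and the earlier results that we use. Section 3 states the theorems and proves the lower bounds, followed by the upper bounds. Section 4 gives a small example, which also shows that the independence condition in the lower bounds cannot be dropped.

## 2 Preliminaries

### 2.1 Notation and Definitions

Let $S\ne\emptyset$ be the set of nonterminal states and $0$ the terminal state. Let $R$ be the set of pairs $a=(i,u)$ with $i\in S$ and $u$ feasible at $i$. A *model* consists of transition probabilities $P(j\mid a)$ and expected costs $g(a)$. For $Q\in\mathbb R^R$, put $\underline Q(j)=\min_vQ(j,v)$ and $\underline Q(0)=0$, and define
$$(FQ)(a)=g(a)+\sum_jP(j\mid a)\,\underline Q(j).$$
Vector inequalities and the addition of scalars are componentwise, and $\|\cdot\|$ is the sup-norm. The map $F$ is concave, and $F(Q-x)\ge FQ-x$ for scalars $x\ge0$. By [BT91], $Q^*$ is its unique fixed point, and some proper policy $\mu^*$ satisfies $Q^*(j,\mu^*(j))=\underline Q^*(j)$ for all $j\in S$.

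### 2.2 Q-Learning Algorithm

Each pair $a$ has an i.i.d. sequence of samples $(X_n(a),j_n(a))$, $n\ge1$, and these sequences are independent. The cost $X_n(a)$ has mean $g(a)$, and the successor $j_n(a)$ has law $P(\cdot\mid a)$.

A *schedule* consists of possibly random stepsizes $\gamma_t(a)\ge0$ and delayed times $\tau_t^b(a)\in\{0,\dots,t\}$, for $a,b\in R$. The pair $a$ is *updated* at time $t$ if $\gamma_t(a)>0$, and $\nu_t(a)$ counts its updates before time $t$. The initial vector $Q_0$ is deterministic. An update uses the next sample: with $n=\nu_t(a)+1$ and $j=j_n(a)$,
$$Q_{t+1}(a)=(1-\gamma_t(a))Q_t(a)+\gamma_t(a)\Big(X_n(a)+\min_vQ_{\tau_t^{(j,v)}(a)}(j,v)\Big).\tag{2.1}$$
The minimum is $0$ if $j=0$. Components that are not updated keep their values.

**Assumption 2.1 (Total asynchronism).** *W.p.1, for all $a,b\in R$, we have $\tau_t^b(a)\to\infty$, $\sum_t\gamma_t(a)=\infty$, and $\gamma_t(a)\le1$ for all large $t$.*

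The lower bounds use *Pareto costs of index $p>1$*. These are $X_n(a)=g(a)+\omega_n(a)$, where the $\omega_n(a)$ are i.i.d. with
$$\mathbf P(\omega>x)=\mathbf P(\omega<-x)=\tfrac12x^{-p},\qquad x\ge1.$$
They have all moments of order less than $p$. A schedule is *cost-blind* if the schedule and the successor states are, jointly, independent of the $\omega_n(a)$. This includes all deterministic schedules. It also includes sampling along trajectories of a fixed behavior policy, with stepsizes that depend on visit counts.

The upper bounds require some control of the update frequencies, since under Assumption 2.1 a component can be neglected for arbitrarily long.

**Assumption 2.2 (Regular schedule).** *The $n$th update of each pair has a deterministic stepsize $\beta_n$. There are a constant $\kappa\in(0,1]$ and a random integer $\sigma\ge1$, with all moments finite, such that for all $a,b\in R$, $t\ge\sigma$ and $t'\ge t+\sqrt t$,*
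$$\tau_t^b(a)\ge t-\sqrt t,\qquad \nu_{t'}(a)-\nu_t(a)\ge\kappa(t'-t).$$

Synchronous and cyclic updating with bounded delays are regular. By Azuma's inequality, the frequency condition also holds if each pair is updated within a fixed number of steps with conditional probability bounded away from zero. A regular schedule need not be cost-blind.

### 2.3 Earlier Results

**Theorem 2.1 ([Tsi94, YB13]).** *Let Assumptions 1.1 and 2.1 hold. Suppose that the costs have finite variance, that $\sum_t\gamma_t(a)^2<\infty$ w.p.1 for all $a$, and that the schedule is chosen without knowledge of unused samples. Then w.p.1, $\{Q_t\}$ is bounded and converges to $Q^*$.*

We also use the following consequence of [YB13, Lemma 3.5]: Assumption 1.1 continues to hold when $g$ is replaced by $g-\delta$, for small $\delta>0$.

Finally, we need three classical facts. Let $p\ge2$, and let $\Sigma_n$ be the partial sums of independent mean-zero variables $\xi_n$, with $\Sigma_0=0$.

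* **(F1)** $\big\|\sup_n|\Sigma_n|\big\|_{L^p}\le C_p\big(\sum_n\|\xi_n\|_{L^p}^2\big)^{1/2}$, by the Doob and Marcinkiewicz–Zygmund inequalities.
* **(F2)** If the $\xi_n$ are i.i.d. and in $L^p$, then $\sup_{n\ge0}(|\Sigma_n|-\eta n)\in L^{p-1}$ for every $\eta>0$ [KW56].
* **(F3)** In the same case, the last $n$ with $|\Sigma_n|>\eta n$ is in $L^{p-1}$ [BK65].

## 3 Main Results

Let $p_*=(3+\sqrt5)/2$, the larger root of $p^2-3p+1$. In the three theorems below, Assumption 1.1 is in force, and $Q_0$ and $\varepsilon>0$ are arbitrary.

**Theorem 3.1.** *Let the costs be Pareto of index $p>1$, and let the schedule be cost-blind and satisfy Assumption 2.1.*

*(a) If some policy is improper and $p\le p_*$, then $\mathrm EN_\varepsilon=\infty$.*

*(b) If some policy is improper, then $\mathrm ET_\varepsilon^{(p-1)/2}=\infty$.*

*(c) In every model, $\mathrm ET_\varepsilon^{p-1}=\infty$, and $\mathrm EN_\varepsilon=\infty$ if $p\le2$.*

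*If $\{Q_t\}$ is bounded above w.p.1, then for each $M\ge0$ the same conclusions hold when an error is defined as a time at which $\min_aQ_t(a)<-M$.*

**Theorem 3.2.** *Let Assumption 2.2 hold with $\beta_n=n^{-\alpha}$, and let the costs be in $L^p$.*

*(a) If $p=p_*$ and $\alpha=(\sqrt5-1)/2$, then $\mathrm EN_\varepsilon<\infty$.*

*(b) If $p\ge2$ and $\alpha=(p+1)/(2p)$, then $\mathrm ET_\varepsilon^{(p-1)/2}<\infty$.*

**Theorem 3.3.** *Suppose that all policies are proper, or that all sampled costs are nonnegative. Let the costs be in $L^p$, $p\ge2$, and let Assumption 2.2 hold with $\beta_n=d/(n+d-1)$. If $d\ge1$ is large enough, depending only on the model, $Q_0$ and $\kappa$, then $\mathrm ET_\varepsilon^{p-1}<\infty$. In particular, $\mathrm EN_\varepsilon<\infty$.*

Theorem 3.3 covers the two cases in which [Tsi94] established boundedness. There, $T_\varepsilon$ has as many moments as it does for sample means. In the remaining case, settled in [YB13], exactly half as many can be guaranteed with cost-blind schedules.

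### 3.1 Lower Bounds

We prove Theorem 3.1. If $\{Q_t\}$ is unbounded above with positive probability, then $N_\varepsilon=T_\varepsilon=\infty$ with positive probability. So assume that it is bounded above w.p.1. Fix $M\ge0$, and put
$$B_t=\{\min_aQ_t(a)<-M\}.$$
It suffices to prove the last assertion of the theorem, because $B_t$ implies an error when $M\ge\|Q^*\|+\varepsilon$.

Let $\bar t$ be the first time from which all stepsizes are at most 1. Throughout this subsection we condition on the schedule, the successor states, and the costs used before $\bar t$. The schedule and $Q_0,\dots,Q_{\bar t}$ are then fixed. By cost-blindness, the noise terms of the updates from $\bar t$ on are still independent Pareto variables. We write $\omega_l^a$ for the one used to update $a$ at time $l$.

We will show that the conditional expectations are infinite, so the constants $c,C>0$ may depend on the conditioning. For $t\ge\bar t$ and $\bar t\le l<t$, define
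$$\Gamma_t=1+\sum_a\sum_{\bar t\le l<t}\gamma_l(a),\qquad w_{t,l}(a)=\gamma_l(a)\prod_{l<k<t}(1-\gamma_k(a)),\qquad v_t(a)=\sum_{\bar t\le l<t}w_{t,l}(a)^p.$$
Since $\sum_lw_{t,l}(a)\le1$, we have $v_t(a)\le1$.

#### 3.1.1 Errors due to small stepsizes

**Lemma 3.1.** *If some policy is improper, then $\mathbf P(B_t)\ge c\,\Gamma_t^{-p}$ for all large $t$.*

*Proof.* An improper policy $\mu$ has a nonempty closed set of states $S_\mu\subset S$. Let $R_\mu=\{(i,\mu(i)):i\in S_\mu\}$. On $R_\mu$, define $\hat Q_t=Q_t$ for $t\le\bar t$. Continue $\hat Q_t$ by (2.1), with the same schedule and samples, but with $v=\mu(j)$ in place of the minimization. By induction, $Q_t\le\hat Q_t$ on $R_\mu$.

This recursion is linear, so
$$\hat Q_t(a)=x_t(a)+\sum_{(l,b)}u_t^a(l,b)\,\big(g(b)+\omega_l^b\big),\qquad |x_t(a)|\le\max_{l\le\bar t}\|Q_l\|,$$
where the sum runs over the updates with $l\ge\bar t$ and $b\in R_\mu$. The coefficient $u_t^a(l,b)$ is zero for $t\le l$, and equals $\gamma_l(b)\mathbf 1\{a=b\}$ for $t=l+1$. For $t>l$,
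$$u_{t+1}^a(l,b)=(1-\gamma_t(a))\,u_t^a(l,b)+\gamma_t(a)\,u_\tau^{a'}(l,b),\tag{3.1}$$
where $a'\in R_\mu$ and $\tau$ are the pair and the delayed time read by the update. Hence $0\le u_t^a(l,b)\le\gamma_l(b)$.

We claim that the early samples are never forgotten. Choose $t'$ so that every pair is updated in $[\bar t,t')$. Choose $t''\ge t'$ so that all delayed times used from $t''$ on are at least $t'$. Let
$$m_t(a)=\sum_{(l,b):\,l<t''}u_t^a(l,b).$$
For $t'\le t\le t''$, the last update of $a$ before $t$ contributes a positive term, so these finitely many numbers have a positive minimum. By (3.1), that minimum bounds $m_t(a)$ from below for all $t\ge t'$.

Fix $a\in R_\mu$. There are finitely many updates before $t''$, so there is $u_0>0$ such that, for every $t\ge t''$, some coefficient $u=u_t^a(l,b)$ is at least $u_0$. The remainder $\hat Q_t(a)-u\,\omega_l^b$ is independent of $\omega_l^b$, and its expected absolute value is at most $C\Gamma_t$. It is therefore at most $2C\Gamma_t$ with probability at least $1/2$. Thus
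$$\mathbf P(B_t)\ge\tfrac12\,\mathbf P\big(\omega<-(M+2C\Gamma_t)/u_0\big)\ge c\,\Gamma_t^{-p}.\qquad\square$$

#### 3.1.2 Errors due to large stepsizes

**Lemma 3.2.** *In every model, for all $a\in R$ and $t\ge\bar t$,*
$$\mathbf P(B_t)\ge c\,v_t(a),\qquad \mathbf P\Big(\bigcup_{t'>t}B_{t'}\Big)\ge c\,\min\Big\{1,\sum_{l\ge t}\gamma_l(a)^p\Big\}.$$

*Proof.* All iterates are nondecreasing functions of each $\omega_l^a$. By induction in (2.1), lowering $\omega_l^a$ by $y\ge0$ lowers $Q_t(a)$ by at least $w_{t,l}(a)\,y$ for $t>l$.

Choose $K_1\ge0$ so that, with probability at least $3/4$, all iterates are at most $K_1$. Let $A_l$ be the event that all iterates would be at most $K_1$ if $\omega_l^a$ were replaced by 0. This event is independent of $\omega_l^a$. Since $\mathbf P(\omega_l^a\ge0)=1/2$, monotonicity gives $\mathbf P(A_l)\ge1/4$.

Take finitely many update times $l\ge\bar t$ of $a$. For each, take a time $t(l)>l$ with $w_l:=w_{t(l),l}(a)>0$. For $K\ge K_0:=K_1+M+1$, let
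$$E_l=\{\omega_l^a<-K/w_l\},\qquad \lambda=\sum_l\mathbf P(E_l)=\frac{\sum_lw_l^p}{2K^p}.$$
Then $A_l\cap E_l\subset B_{t(l)}$. The $E_l$ are independent, so Bonferroni's inequality gives
$$\mathbf P\Big(\bigcup_lB_{t(l)}\Big)\ge\frac\lambda4-\frac{\lambda^2}2.$$
Choose $K$ so that $\lambda=\min\{1/4,\ \sum_lw_l^p/(2K_0^p)\}$. The right-hand side is then at least $\lambda/8$.

Taking $t(l)=t$ proves the first bound. Taking $t(l)=l+1$, and letting the finite set exhaust the update times $l\ge t$, proves the second. $\square$

The next lemma is deterministic. It shows that irregular stepsizes cannot avoid the conflict between the two preceding bounds.

**Lemma 3.3.** *Let $p>2$. If $\sum_tv_t(a)<\infty$, then $\sum_{l<t}\gamma_l(a)=O\big(t^{(p-2)/(p-1)}\big)$.*

*Proof.* Omit $a$ from the notation. We have $v_{t+1}=(1-\gamma_t)^pv_t+\gamma_t^p$. Hence $\gamma_t\to0$, and from some time on, $v_t>0$ and $\gamma_t\le1/2$. For such $t$, put $y_t=v_t^{1/(p-1)}$.

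If $\gamma_t\ge(p+1)y_t$, then
$$\frac{v_{t+1}}{v_t}\ge1-p\gamma_t+\gamma_t\Big(\frac{\gamma_t}{y_t}\Big)^{p-1}\ge1+\gamma_t\ge e^{\gamma_t/2}.$$
If $\gamma_t<(p+1)y_t$, we use $v_{t+1}/v_t\ge(1-\gamma_t)^p\ge e^{-2p\gamma_t}$. In both cases,
$$\gamma_t\le2\log(v_{t+1}/v_t)+(4p+1)(p+1)\,y_t.$$
Sum over $t$. The logarithms telescope to a quantity that is bounded above, because $v_t\le1$. By Hölder's inequality, $\sum_{l<t}y_l\le(\sum_lv_l)^{1/(p-1)}\,t^{(p-2)/(p-1)}$. $\square$

#### 3.1.3 Proof of Theorem 3.1

Let $N$ be the number of times $t$ at which $B_t$ occurs, and let $T$ be their supremum.

(c) Since $\sum_t\gamma_t(a)=\infty$, we have $\sum_lw_{t,l}(a)\to1$. Hölder's inequality then gives $v_t(a)\ge ct^{1-p}$ for large $t$. By Lemma 3.2, $\mathbf P(T\ge t)\ge\mathbf P(B_t)\ge ct^{1-p}$, and both claims follow.

(a) By (c), we may assume $p>2$. Suppose $\mathrm EN=\sum_t\mathbf P(B_t)<\infty$. Lemma 3.1 gives $\sum_t\Gamma_t^{-p}<\infty$. Since $\Gamma_t$ is nondecreasing, this implies $\Gamma_t/t^{1/p}\to\infty$. On the other hand, Lemmas 3.2 and 3.3 give $\Gamma_t=O(t^{(p-2)/(p-1)})$. Hence
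$$\frac1p<\frac{p-2}{p-1},$$
which for $p>2$ means $p>p_*$, a contradiction.

(b) Let $r=(p-1)/2$ and suppose $\mathrm ET^r<\infty$. Then $t^r\,\mathbf P(T\ge t)\to0$, so $\Gamma_t/t^{r/p}\to\infty$ by Lemma 3.1.

We also have $\mathbf P(T>t)\to0$ and $\sum_{t\ge1}t^{r-1}\mathbf P(T>t)<\infty$. The second bound of Lemma 3.2 and an exchange of sums give $\sum_ll^r\gamma_l(a)^p<\infty$ for every $a$. By Hölder's inequality,
$$\sum_{1\le l<t}\gamma_l(a)\le\Big(\sum_ll^r\gamma_l(a)^p\Big)^{1/p}\Big(\sum_{1\le l<t}l^{-1/2}\Big)^{(p-1)/p}=O(t^{r/p}).$$
This contradicts $\Gamma_t/t^{r/p}\to\infty$. $\square$

### 3.2 A Pathwise Comparison

We now drop the conditioning and let Assumption 2.2 hold. The costs are in $L^p$ with $p\ge2$. The stepsizes are either $\beta_n=n^{-\alpha}$ with $1/2<\alpha<1$, or $\beta_n=d/(n+d-1)$ with $d\ge1$. From here on, $C$ denotes deterministic constants.

We treat the two signs $s\in\{+1,-1\}$ separately. An *error of sign $s$* is a time at which $s(Q_t(a)-Q^*(a))>\varepsilon$ for some $a$.

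#### 3.2.1 Comparison vectors

**Lemma 3.4.** *For each sign $s$ there are a vector $h\ge1$ and $\Lambda\in(0,\infty]$ such that, for every finite $\lambda\in[0,\Lambda]$, the vector $z=Q^*+s\lambda h$ satisfies*
$$s(Fz-z)\le-\lambda.\tag{3.2}$$
*We can take $\Lambda=\infty$ if $s=+1$ or if all policies are proper. Otherwise we can arrange that $Q^*-\Lambda h\le-\|Q_0\|$.*

*Proof.* For $s=+1$, let $h(a)$ be the expected number of steps to termination, starting from $a$ and then following $\mu^*$. Using $\mu^*(j)$ in each minimum gives $F(Q^*+\lambda h)\le Q^*+\lambda(h-1)$.

For $s=-1$ with all policies proper, let $h(a)$ be the largest expected number of steps to termination from $a$. Then $h(a)=1+\sum_{j\in S}P(j\mid a)\max_vh(j,v)$, so $F(Q^*-\lambda h)\ge Q^*-\lambda(h-1)$.

In the remaining case, choose $\delta>0$ so that the model with costs $g-\delta$ satisfies Assumption 1.1. Its optimal Q-factors $z_0$ satisfy $Fz_0=z_0+\delta$. Subtracting a large constant from $z_0$ gives a vector $z_1$ with
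$$Fz_1\ge z_1+\delta,\qquad z_1\le Q^*-\delta,\qquad z_1\le-\|Q_0\|.$$
Take $\Lambda=\delta$ and $h=(Q^*-z_1)/\delta$. Then (3.2) follows from the concavity of $F$ on the segment from $Q^*$ to $z_1$. $\square$

#### 3.2.2 Averaging weights and time blocks

Let $\pi_{n,k}=\beta_k\prod_{k<l\le n}(1-\beta_l)$ for $1\le k\le n$. These weights sum to 1, because $\beta_1=1$. They are nondecreasing in $k$, because $1/\beta_{k+1}-1/\beta_k\le1$. Hence
$$\pi_{n,k}\le\beta_n\le\beta_k,\qquad\sum_k\pi_{n,k}^2\le\beta_n.\tag{3.3}$$

The $n$th update of $a$ increases the running maximum of $\|Q_t\|$ by at most $\beta_n|X_n(a)|$. Since $\sum_n\beta_n^2<\infty$, (F1) gives a random variable $G\ge0$ in $L^p$ such that, for all $t\ge1$,
$$\max_{l\le t}\|Q_l\|\le\|Q_0\|+\sum_a\sum_{n\le t}\beta_n|X_n(a)|\le C\sum_{n\le t}\beta_n+G.\tag{3.4}$$

We will divide time by a deterministic nondecreasing integer sequence $t_k\to\infty$ such that $t_{k+1}/t_k$ is bounded and, for all $k\ge k_0$,
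$$t_{k+1}-t_k\ge\sqrt{t_{k+1}},\qquad\kappa\,(t_{k+1}-t_k)\,\beta_{t_{k+1}}\ge1.\tag{3.5}$$
Given a finite random integer $n_0\ge0$, to be specified later, let $m_0$ be the least $m>k_0$ with $t_{2m-1}\ge2(\sigma+n_0)/\kappa$. This definition and Assumption 2.2 give
$$t_{2m_0}\le C(\sigma+n_0),\qquad\nu_t(a)\ge\kappa t/2>n_0\quad\text{for }t\ge t_{2m_0-1}.\tag{3.6}$$
For $m\ge m_0$, (3.5) has two consequences. All delayed times used from $t_{2m}$ on are at least $t_{2m-1}$. Also, the stepsizes of each pair in $[t_{2m},t_{2m+1})$ sum to at least 1.

#### 3.2.3 Descent over two blocks

As in [Tsi94], we subtract an averaged noise from the iterates. Given $s$, $z$ and $\lambda$ satisfying (3.2), put
$$\xi_n(a)=s\big(X_n(a)+\underline z(j_n(a))-(Fz)(a)\big).$$
Given any splitting $\xi_n=\xi_n'+\xi_n''$ with $\xi_n''\ge0$, define
$$W_n(a)=\sum_{k\le n}\pi_{n,k}\,\xi_k'(a),\qquad Y_t(a)=s\big(Q_t(a)-z(a)\big)-W_{\nu_t(a)}(a).$$
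Let $A_m$ be the maximum of $0$ and the numbers $Y_t(a)$ with $a\in R$ and $t_{2m-1}\le t\le t_{2m}$. Let $J_m(t)$ be the sum of $\beta_n\xi_n''(a)$ over the samples, of all pairs, used in $[t_{2m},t)$.

**Lemma 3.5.** *Fix a sample path, $m\ge m_0$ and $x\in[0,\lambda]$. Suppose $W_{\nu_t(a)}(a)\le x$ for all $a$ and all $t\ge t_{2m-1}$. Then*
$$Y_t\le A_m+J_m(t)\quad\text{for }t\ge t_{2m},\qquad Y_t\le A_m+J_m(t)-\frac{\lambda-x}2\quad\text{for }t\ge t_{2m+1}.$$

*Proof.* Let $\Pi_t(a)=\prod_{t_{2m}\le l<t}(1-\gamma_l(a))$. We show by induction on $t\ge t_{2m}$ that
$$Y_t(a)\le A_m+J_m(t)-(\lambda-x)(1-\Pi_t(a)).\tag{3.7}$$
This holds at $t=t_{2m}$. Suppose it holds up to time $t$. Then
$$s(Q_l(b)-z(b))\le A_m+J_m(t)+x\qquad\text{for all }b\in R,\ t_{2m-1}\le l\le t.$$
For either sign, $s(\min_vy_v-\min_vy_v')\le\max_vs(y_v-y_v')$. Hence the minimum in (2.1), call it $y$, satisfies $s(y-\underline z(j))\le A_m+J_m(t)+x$. This is also true for $j=0$, since the right-hand side is nonnegative.

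By (3.2), an update of $a$ with stepsize $\gamma=\beta_n$ therefore gives
$$Y_{t+1}(a)\le(1-\gamma)Y_t(a)+\gamma\big(A_m+J_m(t)+x-\lambda\big)+\beta_n\xi_n''(a).$$
This implies (3.7) at time $t+1$. For pairs that are not updated, (3.7) persists because $J_m$ is nondecreasing. Finally, $\Pi_t(a)\le e^{-1}<1/2$ for $t\ge t_{2m+1}$. $\square$

### 3.3 Upper Bounds for Two Special Cases

We prove Theorem 3.3. Here $\lambda$ can be taken proportional to the current error, which then decays geometrically over the blocks.

Fix $s$, take $h$ and $\Lambda$ from Lemma 3.4, and put
$$H=\|h\|,\qquad\theta=\frac1{8H},\qquad\varepsilon'=\frac\varepsilon H,\qquad\zeta=(1-\theta/2)^{-1/2},\qquad t_k=\lceil\zeta^k\rceil.$$
Condition (3.5) holds if $\kappa d(1-1/\zeta)>1$. We take $d$ this large for both signs. If $\Lambda<\infty$, then $s=-1$ and the costs are nonnegative. In that case $Q_t\ge-\|Q_0\|$ by induction, and so
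$$s(Q_t-Q^*)\le\Lambda h\quad\text{for all }t.\tag{3.8}$$

We first bound the averaged noise, taking $\xi''=0$. Let $n_0$ be the last $n$ (or 0 if there is none) such that, for some $a$,
$$\sum_j\Big|\sum_{k\le n}\pi_{n,k}\mathbf 1\{j_k(a)=j\}-P(j\mid a)\Big|>\frac{\theta}{4(H+\|Q^*\|/\varepsilon')}.$$
By (3.3) and Hoeffding's inequality, $n_0$ has all moments. Let
$$Z=\max_a\,\sup_{n\ge0}\Big(\Big|\sum_{k\le n}(X_k(a)-g(a))\Big|-\frac{\theta\varepsilon'}{16d}\,n\Big),$$
which is in $L^{p-1}$ by (F2). The weights $\pi_{n,k}$ are nondecreasing in $k$ and at most $d/n$, so summation by parts gives
$$\Big|\sum_k\pi_{n,k}(X_k(a)-g(a))\Big|\le\frac{\theta\varepsilon'}8+\frac{2dZ}n.$$
Consequently, simultaneously for all $D\ge\varepsilon'$ and all $z=Q^*+s\lambda h$ with $0\le\lambda\le D$,
$$|W_n(a)|\le\frac{3\theta D}8+\frac{2dZ}n\qquad\text{for }n>n_0.\tag{3.9}$$

Now define
$$K=\max\Big\{\frac{32dZ}{\kappa\theta},\ \zeta^{2m_0-1}\max_{t\le t_{2m_0}}\|Q_t-Q^*\|\Big\},\qquad D_m=\max\{\varepsilon',K\zeta^{1-2m}\}.$$
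We claim that, for $m\ge m_0$,
$$s(Q_t-Q^*)\le D_mh\ \text{ on }[t_{2m-1},t_{2m}]\quad\Longrightarrow\quad s(Q_t-Q^*)\le D_{m+1}h\ \text{ for all }t\ge t_{2m+1}.$$

Let $\lambda=(1-\theta)D_m$ and $x=\theta D_m/2$, so that $\lambda+x=\zeta^{-2}D_m\le D_{m+1}$. If $\lambda>\Lambda$, the claim follows from (3.8). Otherwise, apply Lemma 3.5 with $z=Q^*+s\lambda h$. By (3.6), (3.9) and the choice of $K$, we have $|W_{\nu_t(a)}(a)|\le x$ for $t\ge t_{2m-1}$. The premise then gives $A_m\le\theta D_mH+x$. Hence, for $t\ge t_{2m+1}$,
$$Y_t\le\frac{D_m}8+x-\frac{\lambda-x}2=D_m\Big(\frac{5\theta}4-\frac38\Big)<0.$$
Thus $s(Q_t-Q^*)\le\lambda h+x\le D_{m+1}h$, which proves the claim.

The premise holds for $m=m_0$ by the choice of $K$, and so it holds for all $m\ge m_0$. Once $D_{m+1}=\varepsilon'$, no error of sign $s$ occurs from $t_{2m+1}$ on. By (3.4) and (3.6), the last such error therefore occurs no later than
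$$C(t_{2m_0}+K)\le C\big(Z+(\sigma+n_0)(\sigma+n_0+G)\big).$$
This is in $L^{p-1}$ by Hölder's inequality. Since $N_\varepsilon\le T_\varepsilon+1$, the theorem follows. $\square$

### 3.4 Upper Bounds in General

We prove Theorem 3.2. Now $\lambda$ stays fixed, so the iterates recover only a fixed amount every two blocks. We regard each large noise term as work brought to a queue, and show that errors occur only while the queue is busy.

Let $\rho=1/(1-\alpha)>2$ and $t_k=\lceil(k/\kappa)^\rho\rceil$. Then $t_{k+1}-t_k\sim(\rho/\kappa)\,t_k^\alpha$, so (3.5) holds. Fix $s$, and take $h$ and $\Lambda$ from Lemma 3.4. Fix $\lambda\in(0,\Lambda]$ with $2\lambda\|h\|\le\varepsilon$, and put $z=Q^*+s\lambda h$ and $x=\lambda/2$. For each $a$, the $\xi_n(a)$ are then i.i.d., have mean zero, and are in $L^p$.

#### 3.4.1 Separating the large noise terms

Put $\eta=\alpha x/(p+2)$ and
$$\xi_n''(a)=\xi_n(a)\,\mathbf 1\{\xi_n(a)>\eta n^\alpha\}.$$
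Call a sample *large* if $\xi_n''(a)>0$. Let $n_0$ be the last $n$ (or 0) with $W_n(a)>x$ for some $a$, and let $J=\sum_{a,n}\beta_n\xi_n''(a)$.

**Lemma 3.6.** *Both $n_0$ and $J$ are in $L^p$.*

*Proof.* The terms $\pi_{n,k}\xi_k'(a)$ are independent and have nonpositive means. By (3.3), each is at most $\eta$, and their second moments sum to at most $Cn^{-\alpha}$. As in the proof of Bennett's inequality, we use
$$e^{\vartheta y}\le1+\vartheta y+y^2e^{\vartheta\eta}/\eta^2\qquad(y\le\eta,\ \vartheta>0).$$
Choosing $e^{\vartheta\eta}=n^\alpha$ gives $\mathrm Ee^{\vartheta W_n(a)}\le C$. Hence $\mathbf P(W_n(a)>x)\le Cn^{-\alpha x/\eta}=Cn^{-p-2}$, and so $n_0\in L^p$.

Next, $\mathrm E[\beta_n\xi_n''(a)]\le\beta_n^2\,\mathrm E[\xi_1(a)^2]/\eta$, so $\mathrm EJ<\infty$. By (F1), $J-\mathrm EJ\in L^p$. $\square$

#### 3.4.2 Comparison with a queue

For $m\ge m_0$, call $[t_{2m},t_{2m+2})$ *period $m$*. Its length is at most $Cm^{\rho-1}$. By (3.6), Lemma 3.5 applies, and it gives an inequality of Lindley's type [Lin52]:
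$$A_{m+1}\le\big(A_m+J_m(t_{2m+2})-\lambda/4\big)^+.\tag{3.10}$$

Consider a queue that starts period $m_0$ with $\lceil4A_{m_0}/\lambda\rceil$ jobs. Each large sample used in a period $m\ge m_0$ brings $\lceil4\beta_n\xi_n''(a)/\lambda\rceil$ further jobs in that period. This number is at most $C\beta_n\xi_n''(a)$, because $\beta_n\xi_n''(a)>\eta$. A period is *busy* if a job is waiting at its start or arrives during it. One job is completed in each busy period.

By (3.10), $A_m$ is at most $\lambda/4$ times the number of jobs waiting at the start of period $m$. If period $m$ is not busy, then $A_m=J_m(t_{2m+2})=0$. Lemma 3.5 then gives $Y_t\le0$ throughout the period, and hence $s(Q_t-Q^*)\le\lambda h+x\le\varepsilon$. So every error of sign $s$ occurs before $t_{2m_0}$ or in a busy period.

Let $V$ be the total number of jobs. By (3.3), $|W_n(a)|\le\sum_{k\le n}\beta_k(|X_k(a)|+C)$. Together with (3.4), this gives $A_{m_0}\le C(m_0+G)$. Therefore $V\le C(m_0+G+J)$. By (3.6),
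$$m_0^\rho+V^\rho\le C\Theta,\qquad\text{where }\Theta=\sigma+n_0+G^\rho+J^\rho.\tag{3.11}$$

#### 3.4.3 Proof of Theorem 3.2

A job that arrives in period $m$ is completed by period $m+V$, since the queue is busy while it waits. If the job comes from an $n$th sample, then $n\ge\kappa t_{2m}/2$ by (3.6). Hence $m^\rho\le Cn$, and $m^{\rho-1}\le Cn^\alpha=C/\beta_n$.

Charge the length of each busy period to the job completed in it. An initial job is charged at most $C(m_0+V)^{\rho-1}$. A job from an $n$th sample is charged at most $C(1/\beta_n+V^{\rho-1})$. Let $N^s$ be the number of errors of sign $s$, and $T^s$ the time of the last one. Using (3.11), we obtain
$$N^s\le C\Big(\Theta+\sum_{a,n}\xi_n''(a)\Big),\qquad T^s\le C(\Theta+n_1),\tag{3.12}$$
where $n_1$ is the largest index of a large sample, or 0 if there is none.

(a) For $\alpha=(\sqrt5-1)/2$, we have $\rho=1+1/\alpha=p_*$. So $\mathrm E\Theta<\infty$ by Lemma 3.6. Moreover, writing $\xi=\xi_1(a)$,
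$$\mathrm E\sum_n\xi_n''(a)=\mathrm E\big[\xi^+\,\#\{n\ge1:\eta n^\alpha<\xi\}\big]\le\eta^{-1/\alpha}\,\mathrm E|\xi|^{1+1/\alpha}<\infty.$$
Hence $\mathrm EN^s<\infty$.

(b) For $\alpha=(p+1)/(2p)$ and $r=(p-1)/2$, we have $\rho r=(r+1)/\alpha=p$. So $\mathrm E\Theta^r<\infty$, and
$$\mathrm En_1^r\le\sum_a\sum_nn^r\,\mathbf P(\xi_1(a)>\eta n^\alpha)\le C\sum_a\mathrm E|\xi_1(a)|^{(r+1)/\alpha}<\infty.$$
Hence $\mathrm E(T^s)^r<\infty$. Combining the two signs completes the proof. $\square$

## 4 An Illustrative Example

Let there be one nonterminal state, with two controls. *Quit* terminates at cost 0. *Stay* returns to the state at a random cost of mean 1. Assumption 1.1 holds, and staying forever is the only improper policy.

Take $Q_0=0$ and no delays. The Q-factor of *quit* remains 0. If the Q-factor $y_t$ of *stay* is updated at every step, it follows
$$y_{t+1}=(1-\gamma_t)y_t+\gamma_t\big(X_{t+1}+\min\{y_t,0\}\big).$$
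Its optimal value is 1. Whenever $y_t<0$, the greedy policy is the improper one and has infinite cost.

Let the cost of *stay* be Pareto of index $5/2$, so that its variance is finite. Take any positive deterministic stepsizes with $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$. By Theorem 2.1, $y_t\to1$ w.p.1. The proof of Theorem 3.1(a) applies with $M=0$ and with $\Gamma_t$ counting only the updates of *stay*, since it then uses no other noise. So the expected number of iterations at which the greedy policy has infinite cost is infinite.

The successive values of $y$ do not depend on when its updates take place. The same conclusion therefore holds with count-based stepsizes under any exploration rule that tries *stay* infinitely often, including rules that depend on the Q-factors. In contrast, if *stay* is given any positive termination probability, then all policies are proper, and Theorem 3.3 supplies stepsizes with $\mathrm ET_\varepsilon<\infty$ for the same costs.

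The framework of [YB13] also allows the stepsizes themselves to depend on past costs. In this example such stepsizes escape the lower bounds, so cost-blindness cannot be removed from Theorem 3.1.

**Proposition 4.1.** *In the example, let the cost of* stay *have finite variance. Use stepsize 1 whenever $y_t<0$, and use stepsizes $1,\frac12,\frac13,\dots$ along each maximal run of times with $y_t\ge0$. These stepsizes satisfy the conditions of Theorem 2.1, and $\mathrm ET_\varepsilon<\infty$ for all $\varepsilon>0$.*

*Proof.* After $k$ steps of a run, $y$ equals $\Sigma_k/k$, where $\Sigma_k$ is the sum of the costs observed in that run. The run ends at the first $k$ with $\Sigma_k<0$; call this index $\chi$. The walk has positive drift, so $\mathbf P(\chi=\infty)>0$. Applying (F3) and (F2) to $\Sigma_k-k$ shows that $\chi$ and $|\Sigma_\chi|$ are integrable on $\{\chi<\infty\}$.

After a run ends, $y$ moves as a random walk of drift 1 until it is nonnegative. From $-x$, this takes expected time at most $C(1+x)$, by the elementary renewal theorem for random walks. Thus there is a geometric number of completed cycles, each of finite conditional mean length, followed by one infinite run.

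In the infinite run, $y$ is a sample mean conditioned on an event of positive probability. By (F3), the time from the start of that run to its last error has finite mean. The stepsizes in that run are $1/k$, which gives the summability conditions of Theorem 2.1. $\square$
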